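\documentclass{article}
\usepackage[preprint]{neurips_2021}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\OPT}{\texttt{OPT}}
\newcommand{\xnom}{x_{\mathrm{nom}}}
\newcommand{\pf}{p_{\mathrm{fail}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Mind the Corners: The Complexity of Verifying Networks with Log-Concave First-Layer Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
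\maketitle

\begin{abstract}
Scalable verifiers for stochastic neural networks are incomplete, and some require the noise to be truncated. We ask which noise distributions allow tight verification in polynomial time. We answer this for networks whose first layer is a deterministic affine map plus i.i.d.\ log-concave noise, with arbitrary later layers, and for specifications on the expectation of a bounded function over a polytope of inputs. The answer depends only on the Hellinger distance $h(s)$ between the noise and its shift by $s$. Suppose that the input set has a fixed Bhattacharyya radius $D$ at the first layer. If $h(2s)/h(s)\to2$ as $s\to0$, a randomized algorithm finds the worst case to any fixed additive accuracy in polynomial time. Otherwise, for some fixed $D$, the problem has no polynomial-size circuits unless NP has them on infinitely many input lengths.

The function $h$ also determines a critical width $N(D)$ that governs the cost at fixed accuracy. When it is finite, verification takes time exponential in $N$, up to constant factors in $D$ and a factor in the exponent that is logarithmic in the width. The lower bound assumes a non-uniform, almost-everywhere form of Gap-ETH. The critical width is of order $D^2$ for Gaussian noise and $D^3$ for Laplace noise, and every real exponent above $2$ occurs. It is $e^{\Theta(D)}$ for Epanechnikov noise. Uniform noise and every truncated Gaussian fall on the hard side.
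\end{abstract}

\section{Introduction}

Many neural networks are random at inference time, and their prediction is an average over that randomness. A natural specification then asks that an expected confidence stay below a threshold for all inputs in a given set. \citet{berrada2021} introduced functional Lagrange multipliers to verify such specifications. Their dual is exact for a suitable choice of multipliers, but they note that this choice is intractable in general, because verification is NP-hard even without noise \citep{katz2017}. They leave open how to obtain bounds that are both tight and tractable. They also need noise of bounded support, and so they truncate Gaussian posteriors.

This raises a question about the noise itself. Can noise remove the hardness, and does its shape matter? One might expect that any reasonable density blurs the input equally well, and that discarding a tail of tiny probability changes little. We show that the shape decides the complexity. Noise hides the size of a small shift, but a corner in its density can still reveal a nonlinear function of that shift. Enough such functions encode a hard combinatorial problem. We identify how many of them fit, and prove that this number is the only obstacle to verification.

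We consider i.i.d.\ log-concave noise added to the pre-activations of the first layer. The size of the input set is measured by its \emph{information radius} $D$, a Bhattacharyya distance at that layer. Our contributions are:
\begin{itemize}
\item \textbf{A dichotomy.} Verification to fixed accuracy has polynomial complexity for every fixed $D$ if and only if doubling a small shift of the noise asymptotically doubles its Hellinger distance (Corollary~\ref{cor:dich}). The algorithm is randomized, and needs only forward passes through the later layers. The converse assumes that NP is almost-everywhere hard for polynomial-size circuits.
\item \textbf{The exponent for every log-concave law.} We define a critical width $N$ directly from the noise. At fixed accuracy, it gives the exponent of our algorithm, up to a logarithmic factor for wide layers (Theorem~\ref{thm:upper}). It also gives the exponent of a lower bound under a non-uniform form of Gap-ETH (Theorem~\ref{thm:lower}). The two bounds agree up to constant factors in $D$ and in the exponent.
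\item \textbf{The cost of bounded support.} Under these assumptions, no log-concave law has a smaller exponent than the Gaussian, and some laws of bounded support match it. In contrast, truncating at a point of positive density always makes verification hard at a fixed radius (Proposition~\ref{prop:table}).
\end{itemize}

\section{Probabilistic Specifications with First-Layer Noise}

\subsection{Notation}

Fix a log-concave probability density $q$ on $\R$, normalized to have mean $0$ and variance $1$. Write $q_t(z)=q(z-t)$ and $a_t=\sqrt{q_t}$, and let $\norm{\cdot}$ be the norm of $L^2(\R)$. The Bhattacharyya and Hellinger distances of a shift are
\[
d(s)=-\log\int a_sa_0,\qquad h(s)=\norm{a_s-a_0}=\sqrt{2-2e^{-d(s)}}.
\]
The symbols $\lesssim$ and $\gtrsim$ hide constants that do not depend on $q$.

The network $\phi$ has a first layer of $m$ neurons, with pre-activations $Wx+b+\xi$. Here $W$ and $b$ are deterministic and $\xi_1,\dots,\xi_m$ are independent with density $q$. The later layers are arbitrary. They may have any depth and width, and may use Bayesian weights or dropout, provided that their randomness is independent of $\xi$. Neurons with different noise scales are covered by rescaling the rows of $W$.

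\subsection{Problem Formulation}

Let $\X$ be a bounded rational polytope, given by inequalities, that contains a nominal input $\xnom$. Let $c$ be a measurable function of the network output with values in $[0,1]$. Put $t(x)=W(x-\xnom)$, and let $f(z)$ be the expectation of $c$ when the pre-activations equal $W\xnom+b+z$. Up to this translation, $f$ is the optimal functional multiplier of \citet[Theorem~1]{berrada2021} at the pre-activations.

\begin{definition}[Verification to tolerance $\delta$]
Let
\[
F(x)=\E_{y\sim\phi(x)}[c(y)]=\E f(t(x)+\xi),\qquad \OPT=\max_{x\in\X}F(x).
\]
The task is to find $\hat x\in\X$ and a number $U$ such that $\OPT\le U\le F(\hat x)+\delta$. The instance has \emph{information radius} at most $D$ if $\sum_{i=1}^m d(t_i(x))\le D$ for all $x\in\X$.
\end{definition}

A solution either proves the specification $\OPT\le p_{\max}$ or exhibits an input with $F(\hat x)>p_{\max}-\delta$. The sum defining the radius is the Bhattacharyya distance between the laws of the pre-activations at $x$ and at $\xnom$. For standard Gaussian noise it equals $\norm{t(x)}_2^2/8$. For an $\ell_\infty$ ball of radius $\epsilon$, interval arithmetic gives the valid bound $D=\sum_i d(\epsilon\norm{W_i}_1)$.

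\subsection{Examples of Specifications}

\paragraph{Robust OOD Detection.} Let $\X$ be an $\ell_\infty$ ball around an out-of-distribution input and let $c(y)=\texttt{softmax}(y)_i$. Then $\OPT$ is the largest confidence in label $i$ that an adversary can induce.

\paragraph{Robust Classification.} For a true label $i$ and a rival $j$, take $c(y)=(1+\texttt{softmax}(y)_j-\texttt{softmax}(y)_i)/2$ and ask whether $\OPT<1/2$. With $W$ the identity and hard labels in place of the softmax, this is the actual robustness of a smoothed classifier.

\section{The Complexity of Tight Verification}

\subsection{General Classification}

\paragraph{Bend and Critical Width.} The map $t\mapsto a_t$ is a curve in $L^2(\R)$. We measure how much it bends at scale $s>0$ by
\[
\kappa(s)=\norm{a_s-2a_0+a_{-s}},\qquad \beta(s)=\frac{\kappa(s)}{h(s)}.
\]
Expanding the squares gives $\kappa(s)^2=4h(s)^2-h(2s)^2$. Hence $\beta(s)^2=4-h(2s)^2/h(s)^2$ is determined by $h$ alone.

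\begin{definition}\label{def:N}
The noise is \emph{straight} if $h(2s)/h(s)\to2$ as $s\to0$, that is, if $\beta(s)\to0$. For $\Lambda\ge1$, let
\[
s_\Lambda=\sup\{s\ge0:\ \beta(r)\le\Lambda^{-1/2}\text{ for all }0<r\le s\}.
\]
The \emph{critical width} is $N(\Lambda)=\kappa(s_\Lambda)^{-2}$, with $N(\Lambda)=\infty$ if $s_\Lambda=0$.
\end{definition}

The function $\beta$ is continuous and tends to $\sqrt3$ at infinity. So $s_\Lambda$ is finite, and $\beta(s_\Lambda)=\Lambda^{-1/2}$ whenever $s_\Lambda>0$. The noise is straight exactly when $N(\Lambda)$ is finite for all $\Lambda$. Neither notion changes if $q$ is translated or rescaled.

The meaning of $N$ is as follows. About $\kappa(s)^{-2}$ neurons are needed to tell random shifts $\pm s$ from no shift. Shifting that many neurons uses an information radius of about $\beta(s)^{-2}$. So $N(\Lambda)$ is the width at the smallest scale where this test fits within radius $\Lambda$.

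\paragraph{Assumptions.} Our algorithm counts a forward pass or a sample from $q$ as one step. It is also given $D$, a rational $\sigma\in[s_\Lambda/4,s_\Lambda/2]$ for the $\Lambda$ of Theorem~\ref{thm:upper}, and the values of $h$ and of the distribution function of $q$ to inverse-polynomial accuracy.

Our lower bounds are for circuits, so they need no computability assumption on $q$. They also apply to randomized algorithms, by the usual simulation. In \textsc{Gap-Cut}, one is given a multigraph and a number $v$. One must decide whether some cut contains at least a fraction $v+\gamma$ of the edges, or every cut contains at most a fraction $v$. We fix a small constant $\gamma>0$ for which this is NP-hard \citep{hastad2001}, and use two hypotheses.

(H1): NP has a language on which every polynomial-size circuit family errs at all but finitely many input lengths.\\
(H2): There is $c_0>0$ such that, for all large $E$, \textsc{Gap-Cut} with at most $E$ edges needs circuits of size $2^{c_0E}$.

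For small enough $\gamma$, (H2) follows from the non-uniform, almost-everywhere form of Gap-ETH for formulas with linearly many clauses \citep{dinur2016,manurangsi2017}, through the linear-size reductions of \citet{py1991}.

\paragraph{Main Results.}

\begin{theorem}\label{thm:upper}
Let $q$ be log-concave, $D\ge1$ and $0<\delta<1$. Put $\Lambda=10^6D/\delta^2$, and suppose that $H=\delta^2N(\Lambda)$ is finite. A randomized algorithm solves every instance of information radius at most $D$ to tolerance $\delta$, with failure probability at most $\pf$, in
\[
\left(2+\frac mH\right)^{O(H)}\mathrm{poly}\left(\text{size of }W\text{ and }\X,\ \log(1/\pf)\right)
\]
steps. The implied constants are absolute.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $q$ be log-concave. Consider the problem of telling $\OPT\ge0.9$ from $\OPT\le0.1$ when $\X$ is an $\ell_\infty$ ball, $c$ is a coordinate of a two-class softmax, and the network has two hidden ReLU layers, rational weights and no randomness other than $\xi$.
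\begin{enumerate}
\item[(a)] Assume (H2). For all sufficiently large $\Lambda$ with $N=N(\Lambda)<\infty$, the problem needs circuits of size $2^{\Omega(N)}$ on instances with information radius $O(\Lambda)$, first-layer width $O(N)$ and size $N^{O(1)}$. The implied constants do not depend on $q$.
\item[(b)] If $q$ is not straight, there is a constant $D_0$ such that polynomial-size circuits for radius $D_0$ would contradict (H1). If moreover $\limsup_{s\to0}h(2s)/h(s)<2$, such circuits would imply $\mathrm{NP}\subseteq\mathrm{P/poly}$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:dich}
Assume (H1) and let $q$ be log-concave. Consider ReLU networks with rational weights and first-layer noise $q$, and let $c$ be a softmax coordinate. Verification has polynomial-size circuits for every fixed $D$ and $\delta$ if and only if $q$ is straight.
\end{corollary}

The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}. Both rest on one fact, proved in Appendix~\ref{app:shifts}: up to absolute constants, $\kappa(s)$ is the Hellinger distance between $q$ and the mixture $(q_s+q_{-s})/2$. If $\kappa$ is small compared with $h$, no later layer can tell a randomized shift from its mean, and a convex relaxation becomes tight. If it is not small, the statistic that tells them apart can be smoothed into a convex function of the shift. Summing this function over the edges of a graph encodes its maximum cut.

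\paragraph{Example.} For Gaussian noise, $h(s)^2$ is of order $s^2$ and $\kappa(s)^2$ is of order $s^4$. Encoding a graph with $M$ edges needs $Ms^4\gtrsim1$, and so a radius of order $Ms^2\gtrsim\sqrt M$. Only graphs with $O(D^2)$ edges fit. Now truncate the noise at three standard deviations. A shift by $\pm s$ pushes mass of order $|s|$ out of the support, so both $h(s)^2$ and $\kappa(s)^2$ are of order $s$. Taking $s$ of order $1/M$ now encodes an arbitrarily large graph at a constant radius.

\subsection{Verification Algorithm}

\paragraph{Relaxation.} We let each neuron draw its shift independently from a law $\nu_i$, and require only that the means of these laws come from a common input $x\in\X$. Agreement of means is also what a linear multiplier enforces. The next result bounds the price of this relaxation.

\begin{proposition}\label{prop:mix}
Let $0<\theta\le1$ and suppose that $\beta\le\theta$ on $(0,2\sigma]$. Let $\nu$ be a finitely supported law on $[-\sigma,\sigma]$ with mean $\bar t$, and let $q_\nu=\E_{t\sim\nu}q_t$. Then
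\[
\norm{\sqrt{q_\nu}-a_{\bar t}}^2\le800\,\theta^2\,\E_{t\sim\nu}h(t)^2.
\]
\end{proposition}

Summing over the neurons gives an error $O(\theta\sqrt D)$, whatever the width. The proposition needs each shift to be confined to a short interval. At most $H$ neurons can leave the interval around zero, and we branch on them.

\paragraph{Optimization.} The relaxed feasible set is convex, but the objective is multilinear in the laws of the neurons. We handle this with the following tool. For a tuple $P=(P_1,\dots,P_m)$ of laws on a finite set $\Omega$, let $\bar F(P)$ be the expectation of $\bar f:\Omega^m\to[0,1]$ under the product law. Let $D_2(P_i\|R)=\log\sum_\omega P_i(\omega)^2/R(\omega)$.

\begin{proposition}\label{prop:opt}
Let $\C$ be a set of such tuples described by a linear program, possibly with auxiliary variables. Let $R$ be a rational law with full support on $\Omega$, let $A\ge1$ and $0<\delta<1$, and suppose that some $P^\star\in\C$ has $\sum_iD_2(P^\star_i\|R)\le A$. Given unbiased $[0,1]$-valued evaluations of $\bar f$, one can list feasible solutions in time $e^{O(A^2/\delta^2)}$ times a polynomial in the input size and $\log(1/\pf)$. With probability at least $1-\pf$, some listed $P$ has $\bar F(P)\ge\bar F(P^\star)-\delta$.
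\end{proposition}

\begin{algorithm}[ht]
\caption{Verification with first-layer noise}
\label{alg:main}
\begin{algorithmic}
\STATE {\bfseries Input:} network, polytope $\X$, radius $D$, tolerance $\delta$, scale $\sigma$.
\FOR{each $\mu\in\sigma\mathbb Z^m$ with $\norm{\mu}_1\le\sigma H$}
\STATE Form the relaxation $\C_\mu$ of the branch $\norm{t(x)-\mu}_\infty\le\sigma$ (Appendix~\ref{app:main}).
\STATE If it is feasible, apply Proposition~\ref{prop:opt} and record the input $x$ of each listed solution.
\ENDFOR
\STATE Estimate $F$ at all recorded inputs to within $\delta/5$ by sampling.
\STATE {\bfseries Return:} the input $\hat x$ with the largest estimate, and $U=\text{that estimate}+4\delta/5$.
\end{algorithmic}
\end{algorithm}

\subsection{Bounds for Specific Noise Distributions}

Let $\mathrm{Pow}(\alpha)$ be the density proportional to $(1-z^2)^\alpha$ on $(-1,1)$. It is uniform for $\alpha=0$ and Epanechnikov for $\alpha=1$.

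\begin{proposition}\label{prop:table}
Every log-concave law has $N(\Lambda)\ge\Lambda^2/225$. Every such law with finite Fisher information, meaning $\sqrt q\in H^1(\R)$, is straight. The orders of growth in Table~\ref{tab:main} hold as $s\to0$ and $\Lambda\to\infty$, with constants depending on the law. In its last two rows, $\limsup_{s\to0}h(2s)/h(s)<2$.
\end{proposition}

\begin{table}[ht]
\centering\small
\caption{Critical widths. At fixed tolerance and under (H2), the first three rows have complexity $2^{\Theta(N(D))}$ at width $m=\Theta(N(D))$. The fourth is doubly exponential in $D$. The last two are hard at a fixed radius.}
\label{tab:main}
\begin{tabular}{lccc}
\toprule
Noise & $h(s)^2$ & $\kappa(s)^2$ & $N(\Lambda)$\\
\midrule
Gaussian, logistic, $\mathrm{Pow}(\alpha)$ with $\alpha>3$ & $s^2$ & $s^4$ & $\Lambda^2$\\
Laplace & $s^2$ & $s^3$ & $\Lambda^3$\\
$\mathrm{Pow}(\alpha)$ with $1<\alpha<3$ & $s^2$ & $s^{1+\alpha}$ & $\Lambda^{(\alpha+1)/(\alpha-1)}$\\
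Epanechnikov & $s^2\log(1/s)$ & $s^2$ & $e^{\Theta(\Lambda)}$\\
$\mathrm{Pow}(\alpha)$ with $0<\alpha<1$ & $s^{1+\alpha}$ & $s^{1+\alpha}$ & $\infty$\\
Any law with a jump (uniform, truncated Gaussian) & $s$ & $s$ & $\infty$\\
\bottomrule
\end{tabular}
\end{table}

The proof is in Appendix~\ref{app:table}. The Epanechnikov row shows that finite Fisher information is not necessary for tractability. The first row shows that a verifier that needs bounded support can have it without raising the order of the exponent, provided that the density vanishes fast enough at its endpoints.

\section{Related Work}

\paragraph{Verification of Stochastic Networks.} \citet{berrada2021} and \citet{adams2023} bound the expected output of a Bayesian network over an input set, by duality and by dynamic programming respectively. The latter allows Gaussian weights. Their bounds hold with certainty, but have no guarantee of tightness in polynomial time. \citet{wicker2020}, \citet{batten2024} and \citet{cardelli2019} study the probability that a sampled network is safe, which exchanges the order of the maximum and the expectation. \citet{boetius2024} use branch and bound for deterministic networks with random inputs.

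\citet{soltanalian2026} proves that exact verification stays hard when the parameters are perturbed once and then frozen. In our setting the noise is drawn after the input is chosen, and the complexity depends on its law. Encoding cuts by convex functions of differences is a known device in hardness proofs for ReLU networks \citep{froese2025,soltanalian2026}. Our reduction has to extract such a function from an arbitrary log-concave density, at the least possible information radius.

\paragraph{Randomized Smoothing.} The certificates of \citet{cohen2019} and \citet{yang2020} are tight when only class probabilities at $\xnom$ are known. \citet{yang2020} compare noise laws by the radius that these certificates give. \citet{mohapatra2020} observe that all derivatives of a Gaussian-smoothed classifier determine its robust region, and give a certificate that uses the gradient. We compare noise laws by the cost of computing the true worst case.

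\paragraph{Dense Optimization and Location Families.} Proposition~\ref{prop:opt} is in the tradition of exhaustive sampling for dense problems \citep{akk1999} and free games \citep{aim2014,brandao2013}, where a quadratic exponent also appears. Its proof combines multiplicative weights \citep{ahk2012} with the diagonal integral of a multilinear extension \citep{owen1972}. The distinction between smooth, almost smooth and singular location families is classical in estimation theory \citep{ih1981}. Our results give a distinction of this kind a computational meaning. The first inequality of Lemma~\ref{lem:bend} is a finite-difference analogue of an estimate for square roots due to \citet{lions1995}.

\section{Conclusion}

For log-concave first-layer noise, one function of one variable determines whether tight verification is tractable at every fixed information radius. The same function determines how the cost grows with that radius. Corners in the density raise the exponent, and jumps make the problem hard.

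\textbf{Limitations.} The algorithm is sound with high probability, not with certainty. Its constants are large, and it is efficient only for small $D$. We have not run experiments. The upper bound allows random weights in every layer except the first. The lower bounds are conditional and concern worst-case networks, so they say nothing about a particular trained model. They match the upper bound at fixed tolerance only. The optimal dependence on $\delta$, and noise that is not log-concave, remain open.

\textbf{Broader Impact and Risks.} The results can guide the choice of noise in systems that are meant to be verified. A certificate is valid only for the noise law that is actually deployed, and our results show that seemingly minor changes to that law can matter.

\appendix
\section*{Appendix}

\section{Shifts of a Log-Concave Density}\label{app:shifts}

\begin{lemma}\label{lem:basic}
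The function $d$ is even and convex. The function $h$ is even, continuous and subadditive, and is positive and nondecreasing on $(0,\infty)$. Moreover:
\begin{enumerate}
\item[(i)] $h^2\le2d$, $\kappa\le2h$, and $h(s)^2\le\norm{q_s-q}_1\le2|s|$.
\item[(ii)] If $s>0$ and $h(s)\le1$, then $s\le8$, $d(s)\le h(s)^2$, and $h(r)^2\le2(r/s)h(s)^2$ for $0\le r\le s$.
\item[(iii)] If $\beta(s)\le1$, then $h(s)\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $(z,s)\mapsto a_s(z)a_0(z)$ is log-concave, and marginals of log-concave functions are log-concave \citep{prekopa1973}. So $d$ is convex. It is even and vanishes at $0$, so $d$ and $h$ are nondecreasing on $(0,\infty)$. Translation is a continuous isometry of $L^2$ and a density cannot be periodic, which gives the other properties of $h$ and the bound $\kappa\le2h$.

A log-concave density of variance $1$ is unimodal and at most $1$ \citep[Lemma~5.5]{lv2007}, so its total variation is at most $2$. With $1-e^{-d}\le d$, this gives (i).

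For (ii), $h(s)\le1$ means $\int a_sa_0\ge1/2$. Splitting this integral at $s/2$ and applying the Cauchy--Schwarz and Chebyshev inequalities bounds it by $4/s$. Next, $d=-\log(1-h^2/2)\le h^2$ when $h\le1$. Convexity then gives $h(r)^2\le2d(r)\le2(r/s)d(s)$. For (iii), $\beta(s)\le1$ gives $3h(s)^2\le h(2s)^2\le2$.
\end{proof}

For $x,v\ge0$, let $Y(x,v)=(x-v)^2/(x+v)$, with $Y(0,0)=0$. We will use that $Y(x,v)\le|x-v|$, that
\begin{equation}\label{eq:Y}
(\sqrt x-\sqrt v)^2\le Y(x,v)\le2(\sqrt x-\sqrt v)^2,\qquad\text{and that}\qquad x>3v\ \Longrightarrow\ x\le3Y(x,v).
\end{equation}
Define the even functions
\[
\rho(s)=\norm{Y(a_s,a_0)},\qquad k(s)=\norm{\sqrt{(q_s+q_{-s})/2}-a_0}.
\]

\begin{lemma}\label{lem:bend}
For every $s$,
\[
\rho(s)\le\tfrac{15}2\kappa(s),\qquad \tfrac1{62}\kappa(s)\le k(s)\le16\kappa(s),\qquad h(s)^2\le15\kappa(s).
\]
\end{lemma}

\begin{proof}
Let $x,y,v\ge0$. Put $\Delta=(x+y)/2-v$, $e_x=x-v$ and $Y_x=Y(x,v)$, and define $e_y,Y_y$ likewise. We claim that
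\begin{equation}\label{eq:point}
e_xY_x+e_yY_y+\tfrac12(Y_x^2+Y_y^2)\le\tfrac{15}2\,\Delta_+\,(Y_x+Y_y).
\end{equation}
Suppose first that $w=\max(x,y)\ge4v$. Then $\Delta\ge w/4$ and $Y_x\le|e_x|\le w$. So $e_xY_x+Y_x^2/2\le\frac32wY_x\le6\Delta Y_x$, and the same holds for $y$.

Suppose instead that $w<4v$. Then
\[
e_xY_x=\frac{e_x^3}{2v}-\frac{x+v}{2v}Y_x^2\le\frac{e_x^3}{2v}-\frac{Y_x^2}2.
\]
Also $e_x^3+e_y^3=2\Delta(e_x^2-e_xe_y+e_y^2)\le3\Delta_+(e_x^2+e_y^2)$ and $e_x^2\le5vY_x$. This proves \eqref{eq:point}.

Apply \eqref{eq:point} with $(x,y,v)=(a_s(z),a_{-s}(z),a_0(z))$ and integrate over $z$. The terms $e_xY_x$ and $e_yY_y$ are integrable, and each is a translate of the negative of the other. Their integrals therefore cancel. By Cauchy--Schwarz, $\rho^2\le15\norm{\Delta_+}\rho$. We have $\norm{\Delta}=\kappa/2$. Since $(x+y)/2\le\sqrt{(x^2+y^2)/2}$, we also have $\norm{\Delta_+}\le k$. Hence
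\[
\rho\le15\min(\kappa/2,\,k).
\]
Next, by \eqref{eq:Y},
\[
0\le\sqrt{(x^2+y^2)/2}-\frac{x+y}2\le\frac{Y(x,y)}4\le\frac{(\sqrt x-\sqrt y)^2}2\le Y_x+Y_y.
\]
So $|k-\kappa/2|\le2\rho$, which gives both comparisons of $k$ with $\kappa$. Finally, $h(s)^2=\int Y(a_s,a_0)(a_s+a_0)\le2\rho(s)$.
\end{proof}

\section{Proof of the Upper Bound}\label{app:upper}

\subsection{Proof of Proposition~\ref{prop:mix}}

The left side is convex in $\nu$ for fixed $\bar t$, and the right side is linear. A finitely supported law is a mixture of laws with the same mean and at most two support points. So we may assume that $\nu$ gives mass $1-p$ to $t_0$ and mass $p\le1/2$ to $t_1=t_0+\ell$, where $0<|\ell|\le2\sigma$. By subadditivity,
\begin{equation}\label{eq:two}
\E_\nu h(t)^2\ge p\,(h(t_0)^2+h(t_1)^2)\ge p\,h(\ell)^2/2.
\end{equation}
By Lemma~\ref{lem:basic}, $h(u\ell)\le\sqrt{2u}\,h(\ell)$ for $u\in[0,1]$.

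\paragraph{Averaging the square roots.} For $u\in[0,1]$ let $e(u)=a_{t_0+u\ell}-(1-u)a_{t_0}-ua_{t_1}$ and $\bar u=\min(u,1-u)$. Let $u'=2u$ if $u\le1/2$ and $u'=2u-1$ otherwise, so that $\overline{u'}\le2\bar u$. Then $e(u)-e(u')/2$ is minus one half of a second difference with step $\bar u\ell$. Therefore
\[
\norm{e(u)}\le\tfrac12\norm{e(u')}+\tfrac12\theta\sqrt{2\bar u}\,h(\ell).
\]
Since $e$ is bounded, iteration gives
\[
\norm{e(p)}\le\theta h(\ell)\sum_{j\ge0}2^{-j-1}\sqrt{2^{j+1}p}\le3\theta\sqrt p\,h(\ell).
\]

\paragraph{Averaging the densities.} Fix $z$. Let $X=a_t(z)$ with $t\sim\nu$, let $v=a_{\bar t}(z)$, and let $X_2=(\E X^2)^{1/2}=\sqrt{q_\nu(z)}$. We have $X_2^2-v^2=2v\,\E(X-v)+\E(X-v)^2$ and
\[
\E(X-v)^2=\E[Y(X,v)(X+v)]\le(\E Y(X,v)^2)^{1/2}(X_2+v).
\]
Hence $|X_2-v|\le2|\E X-v|+(\E Y(X,v)^2)^{1/2}$. Taking norms in $z$,
\[
\norm{\sqrt{q_\nu}-a_{\bar t}}\le2\norm{e(p)}+\left(\E_\nu\rho(t-\bar t)^2\right)^{1/2}.
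\]
Lemma~\ref{lem:bend} gives $\rho(t-\bar t)\le\frac{15}2\theta h(t-\bar t)$, and $\E_\nu h(t-\bar t)^2\le h(p\ell)^2+p\,h(\ell)^2\le3p\,h(\ell)^2$. The right side is thus at most $(6+\frac{15}2\sqrt3)\theta\sqrt p\,h(\ell)\le20\theta\sqrt p\,h(\ell)$. Squaring and using \eqref{eq:two} completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:opt}}

Write $\ip uP=\sum_{i,\omega}u_i(\omega)P_i(\omega)$. For tuples, $\KL$ denotes the sum of the divergences of the components, and we identify $R$ with $(R,\dots,R)$. We first show that a short sequence of samples from $P^\star$ would lead to a good solution. We then show that samples from $R$ do so with sufficient probability.

\paragraph{A direction from one sample.} Fix a tuple $P$ and $z\in\Omega^m$. For $\tau\in[0,1]$, let $Q^\tau$ be the product law with marginals $Q_i^\tau=(1-\tau)P_i+\tau\delta_{z_i}$. Define
\[
u_i^\tau(\omega)=\E_{V\sim Q^\tau}\bar f(V_{-i},\omega),\qquad u=\int_0^1u^\tau\,d\tau,
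\]
where $(V_{-i},\omega)$ is $V$ with its $i$th coordinate replaced by $\omega$. If $z$ is drawn from the product law $P^\star$, the average of $Q^\tau$ is the product law $(1-\tau)P+\tau P^\star$. Differentiating $\bar F$ along this segment gives
\begin{equation}\label{eq:lin}
\E_{z\sim P^\star}\ip u{P^\star-P}=\bar F(P^\star)-\bar F(P).
\end{equation}
Under $Q^\tau$, the centered variables $u_i^\tau(V_i)$ are orthogonal projections of $\bar f(V)$ onto mutually orthogonal subspaces. So $\sum_i\Var_{Q_i^\tau}u_i^\tau\le1/4$. Variance is concave in the law, so $\Var_{Q_i^\tau}\ge(1-\tau)\Var_{P_i}$. By Minkowski's inequality,
\[
\Big(\sum_i\Var_{P_i}u_i\Big)^{1/2}\le\int_0^1\frac{d\tau}{2\sqrt{1-\tau}}=1.
\]
Let $\hat u_i(\omega)\in[0,1]$ be the average of evaluations of $\bar f(V_{-i},\omega)$ over $m$ independent draws of a uniform $\tau$ and of $V\sim Q^\tau$. Each entry is unbiased and has variance at most $1/(4m)$. Hence $\E\sum_i\Var_{P_i}\hat u_i\le2$.

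\paragraph{One run.} Let $\Phi(w)=\max_{P\in\C}[\ip wP-\KL(P\|R)]$, with maximizer $P_w$. This is the information projection onto $\C$ of the laws proportional to $Re^{w_i}$. The Pythagorean inequality for projections onto convex sets \citep[Theorem~2.2]{csiszar1975}, applied to the laws $(i,\omega)\mapsto P_i(\omega)/m$, says that
\begin{equation}\label{eq:pyth}
\ip wP-\KL(P\|R)\le\Phi(w)-\KL(P\|P_w)\qquad\text{for all }P\in\C.
\end{equation}
Let $0<\eta\le1$ and let $\hat u$ have entries in $[0,1]$. By \eqref{eq:pyth}, the Gibbs variational formula, and $e^x\le1+x+x^2$ for $|x|\le1$,
\[
\Phi(w+\eta\hat u)-\Phi(w)\le\sum_i\log\E_{P_{w,i}}e^{\eta\hat u_i}\le\eta\ip{\hat u}{P_w}+\eta^2\sum_i\Var_{P_{w,i}}\hat u_i.
\]
Set $\eta=\delta/8$, $T=\lceil32A/\delta^2\rceil$ and $w^1=0$. Given $z^1,\dots,z^T$, a run does the following for $j=1,\dots,T$. It lists $P^j=P_{w^j}$, forms $\hat u^j$ from $(P^j,z^j)$, and sets $w^{j+1}=w^j+\eta\hat u^j$.

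We have $\Phi(0)\le0$. Since $\KL\le D_2$, we also have $\Phi(w^{T+1})\ge\ip{w^{T+1}}{P^\star}-A$. If the $z^j$ are independent samples from $P^\star$, summing over $j$ and using \eqref{eq:lin} gives
\[
\frac1T\sum_j\E[\bar F(P^\star)-\bar F(P^j)]\le\frac A{\eta T}+2\eta\le\frac\delta2.
\]
The variable $\bar F(P^\star)-\max_j\bar F(P^j)$ is at least $-1$ and has mean at most $\delta/2$. So it is at most $\delta$ with probability at least $\delta/4$. Call this event a success.

\paragraph{Change of measure.} The algorithm draws all coordinates of all the $z^j$ independently from $R$. The likelihood ratio between the two experiments has second moment at most $e^{TA}$. By Cauchy--Schwarz, a run succeeds with probability at least $(\delta/4)^2e^{-TA}$. It suffices to list the output of $O(\delta^{-2}e^{TA}\log(1/\pf))$ independent runs.

\paragraph{Precision.} The ellipsoid method finds a feasible point within $\varepsilon$ of the value $\Phi(w)$ in time polynomial in the input size and $\log(1/\varepsilon)$ \citep{gls1988}. By \eqref{eq:pyth} and Pinsker's inequality, its product law is within $\sqrt\varepsilon$ of $P_w$ in total variation. A run uses $mT$ samples that depend on these points. Take $\sqrt\varepsilon=\delta/(8mT)$ and couple the exact and inexact runs under $P^\star$. The success probability and the value found each drop by at most $\delta/8$. The change of measure applies to the inexact run as before. Replacing $\delta$ by $\delta/2$ absorbs the loss. \qed

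\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:main}

Let $\theta=\Lambda^{-1/2}=\delta/(1000\sqrt D)$ and $\sigma\in[s_\Lambda/4,s_\Lambda/2]$. Then $\beta\le\theta$ on $(0,2\sigma]$, and $\sigma\le4$ by Lemma~\ref{lem:basic}. We have $h(s_\Lambda)^2=\Lambda/N(\Lambda)$. Lemma~\ref{lem:bend} gives $h(s_\Lambda)\le15\theta$, so
\begin{equation}\label{eq:Nmin}
N(\Lambda)\ge\Lambda^2/225,\qquad\text{and hence}\qquad H\ge D^2/\delta^2.
\end{equation}
By Lemma~\ref{lem:basic}(i), $F$ is continuous. Let $x^\star$ be a maximizer and $t^\star=t(x^\star)$.

\paragraph{Branching.} Let $\mu_i$ be $t_i^\star$ rounded toward zero to a multiple of $\sigma$, and let $\tau_i=t_i^\star-\mu_i$. Then $|\tau_i|\le\min(\sigma,|t_i^\star|)$, so $\sum_ih(\tau_i)^2\le2D$. Convexity gives $d(t)\ge(|t|/\sigma)d(\sigma)$ for $|t|\ge\sigma$. Subadditivity gives $h(\sigma)\ge h(s_\Lambda)/4$. Therefore
\[
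\frac{\norm\mu_1}\sigma\le\frac D{d(\sigma)}\le\frac{32D}{h(s_\Lambda)^2}=\frac{32DN(\Lambda)}\Lambda\le H.
\]
So Algorithm~\ref{alg:main} tries this $\mu$. The number of vectors that it tries is at most $2^H\binom{m+\lfloor H\rfloor}{\lfloor H\rfloor}\le(2e(1+m/H))^H$.

\paragraph{Discretization.} Let $\eta=\delta/(100m)$ and let $L\ge4+\sqrt{100m/\delta}$ be the least such multiple of $\eta$. Let $\Omega$ be the partition of $\R$ into the intervals of length $\eta$ in $[-L,L]$ and one outer cell. Write $[p]$ for the law on $\Omega$ induced by a density $p$. Define $\bar f(\omega)=\E f(\mu+z)$, where the $z_i$ are independent and uniform in the cells $\omega_i$. For the outer cell we use $[L,L+\eta]$.

Let $\nu$ be a law on $[-\sigma,\sigma]$. The density $q_\nu$ has total variation at most $2$ as a function, and mass at most $(L-4)^{-2}$ in the outer cell. Resampling within cells thus changes it by at most $2\eta+(L-4)^{-2}\le0.03\,\delta/m$ in total variation distance.

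Fix a grid in $[-\sigma,\sigma]$ that contains the endpoints and has mesh at most $\eta$. Fix also a rational law $R$ with full support and $R\ge(1-\frac1{2m})[q]$. Such a law is obtained by mixing an approximation of $[q]$ with the uniform law.

\paragraph{The relaxation.} Let $\C_\mu$ be the set of tuples $P$ for which there are $x\in\X$ and laws $\nu_i$ on the grid with
\begin{equation}\label{eq:relax}
\E_{\nu_i}t=t_i(x)-\mu_i\ \ \text{for all }i,\qquad\sum_i\E_{\nu_i}h(t)^2\le5D,\qquad\sum_i\TV(P_i,[q_{\nu_i}])\le\frac\delta{10}.
\end{equation}
This is a linear program of polynomial size. Total variation distance is at most Hellinger distance, and squared Hellinger distance is subadditive over products. By Proposition~\ref{prop:mix}, every feasible $(P,x,\nu)$ therefore satisfies
\begin{equation}\label{eq:sound}
|\bar F(P)-F(x)|\le0.1\,\delta+0.03\,\delta+\sqrt{800\,\theta^2\cdot5D}\le0.194\,\delta<\delta/5.
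\end{equation}

\paragraph{A feasible point of small divergence.} Let $\nu_i^\star$ have mean $\tau_i$ and be supported on the grid points adjacent to $\tau_i$. Then $\E_{\nu_i^\star}h(t)^2\le2h(\tau_i)^2+4\eta$, so the first two constraints in \eqref{eq:relax} hold with $x=x^\star$. Also $\TV(q_{\nu_i^\star},q_{\tau_i})\le\eta$.

The law $q_{\tau_i}$ need not be absolutely continuous with respect to $q$, so we clip it. Put
\[
\varepsilon_i=\int(q_{\tau_i}-9q)_+,\qquad p_i^\star=\min(q_{\tau_i},9q)+\varepsilon_iq,\qquad P_i^\star=[p_i^\star].
\]
Then $p_i^\star$ is a density and $\TV(p_i^\star,q_{\tau_i})\le\varepsilon_i$. By \eqref{eq:Y} and Lemma~\ref{lem:bend},
\[
\varepsilon_i\le9\rho(\tau_i)^2\le507\,\theta^2h(\tau_i)^2,\qquad\text{so}\qquad\sum_i\varepsilon_i\le\delta/100.
\]
Hence the third constraint holds and $P^\star\in\C_\mu$. Writing $r=q_{\tau_i}/q$ on the support of $q$,
\[
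\chi^2(p_i^\star\|q)=\Var_q\min(r,9)\le\E_q(\min(r,9)-1)^2\le16\,\E_q(\sqrt r-1)^2\le16\,h(\tau_i)^2.
\]
Passing to cells does not increase $\chi^2$, and replacing $[q]$ by $R$ adds at most $1/m$ to $D_2$. So $\sum_iD_2(P_i^\star\|R)\le32D+1\le33D$.

\paragraph{Conclusion.} Apply Proposition~\ref{prop:opt} with $A=33D$, tolerance $\delta/5$ and failure probability $\pf/2$. Using \eqref{eq:sound} twice, some recorded input has $F(x)\ge\OPT-3\delta/5$. By Hoeffding's inequality and a union bound, polynomially many samples per input make all estimates accurate to $\delta/5$, except with probability $\pf/2$. The largest estimate is then at least $\OPT-4\delta/5$ and at most $F(\hat x)+\delta/5$. This gives $\OPT\le U\le F(\hat x)+\delta$. The time per branch is $e^{O(D^2/\delta^2)}$ times a polynomial, and \eqref{eq:Nmin} gives the stated bound.

There is slack in \eqref{eq:sound} and in the inequalities of \eqref{eq:relax} at $P^\star$. So the coefficients $h(t)^2$ and $[q_t]$ are needed only to inverse-polynomial accuracy. \qed

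\section{Proof of the Lower Bounds}\label{app:lower}

Call a scale $s>0$ \emph{regular} if $h(s)\le1$ and $\kappa(r)\le2(r/s)^{1/4}\kappa(s)$ for all $0<r\le s$. In this appendix, hidden constants may depend on $\gamma$.

\subsection{A Convex Statistic at Every Regular Scale}

\begin{lemma}\label{lem:gadget}
Let $s$ be regular and $\kappa=\kappa(s)$. There are a function $J:\R\to[-1,1]$ with Lipschitz constant $O(1/s)$, and a rational $\varrho\in(0,s/2]$ with $O(1+|\log s|)$ bits, such that:
\begin{enumerate}
\item[(i)] $\Gamma(t)=\int J\,(q_t+q_{-t}-2q)$ is convex on $[-\varrho,\varrho]$, and $\Gamma(\varrho)\gtrsim\kappa^2$;
\item[(ii)] $\int J^2q_t\lesssim\kappa^2$ for $|t|\le\varrho$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\nabla_r^2g(t)=g(t+r)-2g(t)+g(t-r)$ and $b_{t,r}=\sqrt{(q_{t+r}+q_{t-r})/2}$. Let
\[
u=\frac{b_{0,s}-a_0}{b_{0,s}+a_0}\in[-1,1],\qquad g(t)=\int u\,q_t,
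\]
with $u=0$ where the denominator vanishes. The function $g$ is continuous. By Lemma~\ref{lem:bend},
\[
\nabla_s^2g(0)=2k(s)^2\gtrsim\kappa^2,\qquad\norm{ua_0}\le k(s)\lesssim\kappa.
\]
By \eqref{eq:Y}, $a_{t+r}\le3a_t+3Y(a_{t+r},a_t)$. So for $|r|\le s$, regularity gives
\[
\norm{ua_{t+r}}\le3\norm{ua_t}+3\rho(r)\le3\norm{ua_t}+45\kappa.
\]
Three such steps show that
\begin{equation}\label{eq:var}
\norm{ua_t}\lesssim\kappa\qquad\text{for }|t|\le3s.
\end{equation}
For $|t|\le2s$ and $0<r\le s$, Cauchy--Schwarz and $b_{t,r}\le a_{t+r}+a_{t-r}$ now give
\begin{equation}\label{eq:holder}
|\nabla_r^2g(t)|=2\left|\int u\,(b_{t,r}^2-a_t^2)\right|\le2k(r)\norm{u(b_{t,r}+a_t)}\lesssim(r/s)^{1/4}\kappa^2.
\end{equation}

We smooth $g$ at a scale $r=\eta s$, where $\eta\le1/3$ is an absolute constant. Let $\zeta$ be the sum of three independent uniform variables on $[-r/2,r/2]$, and let $G(t)=\E g(t+\zeta)$. Since $\zeta$ is symmetric, $G(t)-g(t)=\frac12\E\nabla^2_{|\zeta|}g(t)$. By \eqref{eq:holder}, this is $O(\eta^{1/4}\kappa^2)$ for $|t|\le s$. Fix $\eta$ small enough that $\nabla_s^2G(0)\ge k(s)^2$.

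The function $G$ is three times continuously differentiable, with
\[
G'''(t)=r^{-3}\left(\nabla_r^2g(t+r/2)-\nabla_r^2g(t-r/2)\right).
\]
So $|G'''(t)|\lesssim\kappa^2/s^3$ for $|t|\le3s/2$. By the mean value theorem, some $t_0\in[-s,s]$ has $G''(t_0)=\nabla_s^2G(0)/s^2\gtrsim\kappa^2/s^2$. Hence there is an absolute constant $c_1\in(0,1/2]$ such that $G''(t)\gtrsim\kappa^2/s^2$ for $|t-t_0|\le c_1s$.

Choose a dyadic $\varrho\in[c_1s/2,c_1s]$ and put $J(z)=\E u(z+t_0+\zeta)$. This function is $(2/r)$-Lipschitz, and $\int Jq_t=G(t_0+t)$. So $\Gamma(t)=G(t_0+t)+G(t_0-t)-2G(t_0)$, which gives (i). By Jensen's inequality, $\int J^2q_t\le\E\norm{ua_{t+t_0+\zeta}}^2$, and \eqref{eq:var} gives (ii).
\end{proof}

\subsection{The Reduction}

\begin{lemma}\label{lem:red}
Let $s$ be regular and $\kappa=\kappa(s)$. A circuit of size $\mathrm{poly}(1+1/\kappa)$ maps \textsc{Gap-Cut} instances with at most $\kappa^{-2}$ edges to verification instances of the form in Theorem~\ref{thm:lower}. These have width $m\lesssim\kappa^{-2}$ and information radius $\lesssim\beta(s)^{-2}$. Instances with a large cut map to $\OPT\ge0.9$, and the others to $\OPT\le0.1$.
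\end{lemma}

\begin{proof}
Let $K$ be a large constant. Repeat all edges equally often, so that their number $M$ satisfies $K\le M\kappa^2\le K+1$. Let $\X=[-1,1]^n$ with one coordinate per vertex, and $\xnom=0$. For each edge $\{i,j\}$, create two neurons with shifts $\pm\varrho(x_i-x_j)/2$. Every shift is at most $\varrho\le s$ in absolute value. So the information radius, and even its interval bound, is at most
\[
2M\,d(s)\le2M\,h(s)^2\le2(K+1)\beta(s)^{-2}.
\]

Let $z=t(x)+\xi$ and $S=\sum_{l=1}^{2M}\left(J(z_l)-\int Jq\right)$. Then
\[
\E S=\sum_{\{i,j\}}\Gamma\big(\varrho(x_i-x_j)/2\big),\qquad\Var S\lesssim M\kappa^2.
\]
The mean is convex in $x$, so it is maximized at a vertex of $\X$. Since $\Gamma$ is even and $\Gamma(0)=0$, its maximum is $M\Gamma(\varrho)$ times the maximum fraction of edges in a cut.

Put $S_0=M\Gamma(\varrho)(v+\gamma/2)$ and $\Xi=M\Gamma(\varrho)\gamma/2$, so that $\Xi\gtrsim M\kappa^2\ge K$. In the first case of \textsc{Gap-Cut}, some $x$ has $\E S\ge S_0+\Xi$. In the second, every $x$ has $\E S\le S_0-\Xi$. Chebyshev's inequality gives $\Pr(|S-\E S|\ge\Xi/2)\lesssim1/K$. Fix $K$ so that this probability is at most $0.02$ and $\Xi\ge40$. With probability at least $0.98$, we then have $S-S_0\ge20$ at some input in the first case. In the second case, we have $S-S_0\le-20$ with this probability at each input.

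It remains to compute $S-S_0$ by a network. By Chebyshev's inequality, there is an integer $L=O(\sqrt M)$ such that all $z_l$ lie in $[-L,L]$ with probability at least $0.99$. The first layer outputs $\texttt{ReLU}(z_l+L)$, which equals $z_l+L$ on this event. The second layer applies to each $z_l$ a rational piecewise linear function within $1/(2M)$ of $J$ on $[-L,L]$. This needs $O(LM/s)$ pieces, a polynomial number because $s\ge\kappa^2/8$ by Lemma~\ref{lem:basic}(i). Rounding the additive constant, we get a logit within $2$ of $S-S_0$. Let the other logit be $0$, and let $c$ be the first softmax coordinate.

In the first case, $\OPT\ge0.97(1-e^{-18})\ge0.9$. In the second, $\OPT\le0.03+e^{-18}\le0.1$. The data that depend on $q$ and $s$ are $\varrho$ and approximations of $J$, $\int Jq$, $\Gamma(\varrho)$ and $\kappa$. They have polynomially many bits and are built into the circuit.
\end{proof}

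\subsection{Proof of Theorem~\ref{thm:lower}}

(a) Let $s=s_\Lambda>0$. Then $\beta(s)=\Lambda^{-1/2}\le1$, so $h(s)\le1$. For $r\le s$, Lemma~\ref{lem:basic}(ii) gives
\[
\kappa(r)\le\Lambda^{-1/2}h(r)\le\Lambda^{-1/2}\sqrt{2r/s}\,h(s)=\sqrt{2r/s}\,\kappa(s).
\]
So $s$ is regular. Lemma~\ref{lem:red} reduces \textsc{Gap-Cut} with $\lfloor N\rfloor$ edges to instances of radius $O(\Lambda)$ and width $O(N)$, by a circuit of size $N^{O(1)}$. As in \eqref{eq:Nmin}, $N\ge\Lambda^2/225$, so $N$ is large. The claim follows from (H2).

(b) There are $\theta>0$ and arbitrarily small $s_0$ with $\beta(s_0)\ge\theta$ and $h(s_0)\le1$. For each of them, let $s$ maximize $\kappa(r)/r^{1/4}$ over $(0,s_0]$. The maximum exists because $\kappa(r)^2\le8r$. This $s$ is regular, and
\[
\beta(s)\ge\frac{(s/s_0)^{1/4}\kappa(s_0)}{\sqrt{2s/s_0}\,h(s_0)}\ge\frac\theta{\sqrt2}\left(\frac{s_0}s\right)^{1/4}.
\]
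So $\beta(s)\ge\theta/\sqrt2$. Since $\beta\le2$, also $s\ge\theta^4s_0/64$. At all these scales, Lemma~\ref{lem:red} produces instances of radius at most a constant $D_0=O(\theta^{-2})$.

Suppose that this radius admits polynomial-size circuits. Any language in NP reduces to \textsc{Gap-Cut} with at most $n^a$ edges at input length $n\ge2$, for some constant $a$. For each scale above, the language then has circuits of size $\mathrm{poly}(n)$ at length $n=\lfloor\kappa(s)^{-2/a}\rfloor$. These lengths are unbounded, which contradicts (H1).

If $\limsup h(2s)/h(s)<2$, we can choose $\theta$ so that every small $s_0$ qualifies. For a large length $n$, take $s_0=n^{-a}/8$. Then $\kappa(s)^{-2}\ge n^a$. Subadditivity gives $h(s)\ge h(1)/\lceil1/s\rceil$, and $\kappa(s)\ge\theta h(s)/\sqrt2$, so $1/\kappa(s)=\mathrm{poly}(n)$. Hence every language in NP has polynomial-size circuits at all lengths. \qed

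\subsection{Proof of Corollary~\ref{cor:dich}}

If $q$ is not straight, apply Theorem~\ref{thm:lower}(b). A solution with tolerance $1/2$ distinguishes its two cases.

If $q$ is straight, then $H$ is a constant for fixed $D$ and $\delta$, and Theorem~\ref{thm:upper} takes polynomially many steps. The required values of $h$ and of the distribution function have polynomially many bits. Samples from $q$ can be replaced by samples from a step-function approximation with polynomially many cells, as in Appendix~\ref{app:main}. The Lipschitz constant of the network is at most exponential in its size, so polynomial precision suffices for these samples and for the forward passes. Running with a smaller constant tolerance absorbs these errors. Finally, take $\pf$ exponentially small in the input length and fix the random bits. This gives polynomial-size circuits. \qed

\section{Proof of Proposition~\ref{prop:table}}\label{app:table}

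The bound $N(\Lambda)\ge\Lambda^2/225$ was derived in \eqref{eq:Nmin}, by an argument valid for every $\Lambda\ge1$ with $N(\Lambda)<\infty$. If $a_0\in H^1(\R)$, then $h(s)/s\to\norm{a_0'}>0$, so $q$ is straight. In each row of the table, the order of $N$ follows from those of $h$ and $\kappa$ by Definition~\ref{def:N}. We compute these at a convenient scaling, and $\asymp$ may depend on the law.

\paragraph{Smooth Laws.} If $a_0\in H^2(\R)$, then also $\kappa(s)/s^2\to\norm{a_0''}>0$. This covers the Gaussian, the logistic law and $\mathrm{Pow}(\alpha)$ with $\alpha>3$. Here $s_\Lambda\asymp\Lambda^{-1/2}$.

\paragraph{Laplace.} For $q(z)=e^{-|z|}/2$ and $s\ge0$, we have $\int a_sa_0=(1+s/2)e^{-s/2}$. So $h(s)^2=s^2/4-s^3/12+O(s^4)$ and $\kappa(s)^2=s^3/3+O(s^4)$. Here $s_\Lambda\asymp\Lambda^{-1}$.

\paragraph{Power Laws.} Let $0<\alpha<3$, and let $y$ be the distance from a point of the support to the nearer endpoint. Then $a_0\asymp y^{\alpha/2}$ and $|a_0^{(j)}|=O(y^{\alpha/2-j})$ for $j=1,2$. Consider the squared norm of the $j$th difference of $a_0$ with step $s$. Points within $2s$ of an endpoint contribute $\Theta(s^{1+\alpha})$. The lower bound comes from points just outside the support, where only one term is nonzero. The other points contribute
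\[
O\left(s^{2j}\int_s^1y^{\alpha-2j}\,dy\right).
\]
For $j=1$ this order is attained, because $|a_0'|\asymp y^{\alpha/2-1}$ near the endpoints. So $\kappa(s)^2\asymp s^{1+\alpha}$. Also, $h(s)^2$ has order $s^{1+\alpha}$, $s^2\log(1/s)$ or $s^2$ according as $\alpha<1$, $\alpha=1$ or $\alpha>1$.

For $\alpha>1$ we get $s_\Lambda\asymp\Lambda^{-1/(\alpha-1)}$. For $\alpha=1$ we get $\log(1/s_\Lambda)\asymp\Lambda$. For $\alpha<1$, $\beta$ is bounded away from zero near the origin.

\paragraph{Jumps.} A log-concave density can jump only at an endpoint of its support. If it does, then $h(s)^2$ is at least the mass of $q$ within distance $s$ of that endpoint, which is of order $s$. By convexity, $d(s)/s$ has a limit as $s\downarrow0$, and by these bounds and Lemma~\ref{lem:basic} the limit is positive and finite. Since $h(s)^2\sim2d(s)$, we get $h(2s)/h(s)\to\sqrt2$ and $\kappa(s)^2\sim2h(s)^2\asymp s$. \qed

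\end{document}
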